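# False certainty in phylodynamic inference with Brownian priors: a large deviation perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylodynamic trajectories are often given Brownian motion priors whose precision is learned from the data. We determine what these priors do when many histories fit a tree equally well. Suppose that the true rate is Lipschitz, the tips are contemporaneous, and the $m$ node ages are observed exactly. In two models we prove that the posterior obeys a large deviation principle at speed $m^{1/3}$ and concentrates on the minimizers of an explicit cost, which need not include the truth.

The first model is the bounded coalescent, with population size proportional to sample size. The random integral prior of Tang, Li and Palacios, with positivity imposed at all times, underestimates every constant population size under every gamma hyperprior. The coverage of its equal-tailed credible intervals then tends to zero at every time.

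The second is the birth–death model with many founding lineages, known sampling probability and bounded extinction rate. Under a support condition on the extinction prior, the posterior selects the members of the Louca–Pennell congruence class with the flattest log speciation rate. If the pulled extinction rate lies in the allowed range, the posterior becomes certain that speciation was constant.

**Keywords:** Birth–death process; Bounded coalescent; Congruence class; Gaussian process; Large deviations; Posterior inconsistency.

## 1 Introduction

Phylodynamic inference recovers a time-varying rate from the node ages of a tree. In coalescent models this rate is the reciprocal of the effective population size $N_e(t)$, and in birth–death models it is the speciation rate. It is common to give the rate, or a transform of it, a Brownian motion or random walk prior whose precision is learned from the data (Minin et al., 2008; Palacios and Minin, 2013; Magee et al., 2020).

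Tang et al. (2026) brought this approach to the bounded coalescent of Carson et al. (2022), where the root is conditioned to be younger than a known time. They reported an anomaly. In one simulation design, the 95% intervals of their random integral (RI) method had median coverage 57% under the correct likelihood, against 92% when the bound was ignored. They left the role of the prior open.

A related question arises for birth–death models. Louca and Pennell (2020) showed that infinitely many histories, forming a congruence class, share one likelihood. Regularization is among the proposed remedies (Morlon et al., 2022), so it matters which history a smoothing prior returns.

In parametric models, the posterior typically stays spread over the values that the data cannot separate (Moon and Schorfheide, 2012). We show that Brownian priors with a learned precision behave differently when the truth is Lipschitz. With $m$ observed node ages and contemporaneous tips, the log posterior odds between histories that fit equally well grow like $m^{1/3}$, and we find the constant. Theorem 1 treats the bounded coalescent with $N_e$ proportional to $m$. Theorem 2 treats birth–death models with many founders, known sampling probability and bounded extinction. Both follow from a general result, Theorem 3.

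The closest earlier result we know is that of Tuo et al. (2020). They show that a kernel ridge version of the Kennedy–O'Hagan calibration estimator, with deterministic tuning, converges to the minimizer of a reproducing kernel norm. Florens and Simoni (2021) show that nonparametric priors can identify otherwise unidentified parameters, and Diaconis and Freedman (1986) give the classical examples of posterior inconsistency. The balance between a Cameron–Martin cost and a small ball cost, which underlies our formula, appears in de Acosta (1983) and van der Vaart and van Zanten (2008). Sniekers and van der Vaart (2015) study learned scales in linear Gaussian regression.

Our problem requires the leading constant of a nonlinear, non-Gaussian marginal likelihood, locally along a class that may be infinite-dimensional. For the RI prior, the resulting cost is not a function of the norm alone. All proofs are in the appendices.

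## 2 The bounded coalescent as a weighted independent sample

Choose the time unit so that the bound is 1. Sample $m+1$ tips at time 0, and write
$$N_e(t)=m/f(t),$$
with $f$ positive and continuous on $[0,1]$. Under this scaling every time interval contains a positive fraction of the coalescences. Integrals without limits are over $[0,1]$.

Let $\mathbf t=(t_1,\ldots,t_m)$ be the coalescent times in random order, and let $\hat G(t)=m^{-1}\#\{i:t_i>t\}$. There are $1+m\hat G(t)$ lineages at time $t$, so the density of $\mathbf t$ on $[0,1]^m$ is
$$p_f(\mathbf t)\propto\exp\Big\{-\frac12\int(m\hat G^2+\hat G)f\Big\}\prod_{i=1}^m f(t_i).\tag{1}$$
Let $b=b(f)>0$ be the unique solution of $\int f=2b^{-1/2}\arctan b^{-1/2}$, and define
$$G_f(t)=\sqrt b\,\tan\Big(\frac{\sqrt b}{2}\int_t^1f\Big),\qquad g_f=-G_f'=\frac{f\,(G_f^2+b)}2.\tag{2}$$
Then $g_f$ is a probability density with survival function $G_f$.

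**Proposition 1.** *Let $Q_f=\frac12\int\{m(\hat G-G_f)^2+\hat G\}f$.*

*(i) We have $p_f(\mathbf t)=Z_f^{-1}e^{-Q_f}\prod_i g_f(t_i)$, where*
$$\max\{b/(1+b),\ (2m)^{-8}/7\}\le Z_f\le1.$$

*(ii) Let $g$ be a positive continuous density with survival function $G$. Then $g_f=g$ if and only if $f$ is one of the functions*
$$f_b=\frac{2g}{G^2+b}\qquad(b>0).\tag{3}$$

*(iii) If $b<b'$, then $p_{f_b}(\mathbf t)\le(1+1/b)\,p_{f_{b'}}(\mathbf t)$ for every $m$ and $\mathbf t$.*

The arctangent in the definition of $b$ also governs the lower large deviations of Kingman's coalescent (Depperschmidt et al., 2015). Other links between coalescents and independent node ages were found by Volz and Frost (2014) and Lambert and Schertzer (2019).

## 3 Inference of $N_e(t)$

### 3.1 Priors

Let $W$ be a Brownian motion with $W(0)\sim N(0,\sigma^2)$, where $\sigma>0$. Let $\Pi_\theta$ be the law of $u=\theta^{-1/2}W$, and put
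$$\|v\|_H^2=v(0)^2/\sigma^2+\int (v')^2 .$$
The precision $\theta$ has a probability density $\varpi$ satisfying $\log\varpi(\theta)=-\beta\theta+o(\theta)$ as $\theta\to\infty$. Any gamma density with rate $\beta$ qualifies. A half-Cauchy prior on $\theta^{-1/2}$ has $\beta=0$.

We write $f=e^{\varphi(u)}$ and consider two priors, neither depending on $m$.

* The *log prior* has $\varphi(u)=u$, so that $f=e^u$. Its parameter space is $\mathcal U=C[0,1]$.
* The *RI prior* has $\varphi(u)=\log u$, so that $f=u$. It is conditioned on $\mathcal U=\{u\in C[0,1]:u>0\}$, an event whose probability does not depend on $\theta$.

The RI prior has the covariance used by Tang et al. (2026). They impose positivity on finitely many values and integrals. We impose it at all times, which is the limit of their constraints as the prediction points become dense.

### 3.2 The limit of the posterior

Put $r=m^{1/3}$. "With high probability" means with probability tending to one. For a cost $\Psi$ on the parameter space, let
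$$I=\tfrac34\Psi^{1/3},\qquad I(S)=\inf_S I,\qquad I_*=\inf I.$$
We say that the posterior *obeys the large deviation principle with cost $\Psi$* if each of the following inequalities holds with high probability:
$$\begin{aligned}\Pi(S\mid\mathbf t)&\le e^{-cr}&&\text{for } S\text{ closed and } c<I(S)-I_*,\\ \Pi(S\mid\mathbf t)&\ge e^{-cr}&&\text{for } S\text{ open and } c>I(S)-I_*.\end{aligned}$$
The topology on $\mathcal U$ is that of uniform convergence.

**Theorem 1.** *Let the genealogy follow the bounded coalescent with $N_e=m/f_0$, where $f_0$ is positive and Lipschitz. Put $g_0=g_{f_0}$ and define $f_b$ by (3) with $g=g_0$. Assume $\beta>0$. As $m\to\infty$, the posterior obeys the large deviation principle with cost $+\infty$ off the curve $\{f_b\}$ and, at $f_b$,*
$$\Psi(b)=\begin{cases}\big(\beta+\tfrac12\|f_b\|_H^2\big)\big(\int\sqrt{g_0}/f_b\big)^2&\text{for the RI prior},\\[4pt] \big(\beta+\tfrac12\|\log f_b\|_H^2\big)\big(\int\sqrt{g_0}\big)^2&\text{for the log prior}.\end{cases}$$
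*The set $\mathcal B$ of minimizers of $\Psi$ is finite and nonempty. For every $\delta>0$ there is $c>0$ such that, with high probability,*
$$\Pi\Big(\min_{b\in\mathcal B}\|f-f_b\|_\infty\ge\delta\ \Big|\ \mathbf t\Big)\le e^{-cm^{1/3}}.$$

The set $\mathcal B$ depends on the truth only through $g_0$. On each curve, therefore, the posterior is consistent at only finitely many trajectories. At all the others it gives exponentially small mass to a neighbourhood of the truth.

### 3.3 Constant and growing populations

**Corollary 1.** *In the setting of Theorem 1, let $b_0=b(f_0)$.*

*(i) Under the RI prior, if $f_0$ is constant, then $\max\mathcal B<b_0$.*

*(ii) Under the log prior, if $f_0$ is nondecreasing, $f_0(0)\ge1$ and $f_0\not\equiv1$, then $\min\mathcal B>b_0$.*

*(iii) Under the RI prior, suppose that $f_0(t)=f_0(0)e^{at}$ with $a>0$, that $\int f_0\ge\pi/2$, and that $\int(f_0')^2/(2\beta+\|f_0\|_H^2)\ge0.93$. Then $\Psi'(b_0)<0$, so $b_0\notin\mathcal B$.*

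*In the limit, the posterior underestimates $N_e(t)$ at every time in case (i) and overestimates it at every time in case (ii). In both cases, with high probability, the equal-tailed credible intervals of any fixed level below one miss the truth at all $t\in[0,1]$.*

*Remark 1.* In case (i), Proposition 1(iii) shows that no data set, of any size, gives a selected trajectory $f_b$ a likelihood ratio above $1+1/b$ against the truth. Nevertheless, the posterior odds between small neighbourhoods of the two grow exponentially in $m^{1/3}$.

*Remark 2.* The anomalous design of Tang et al. (2026) has $N_e(t)=25e^{-5t}$, bound $0.71$, 100 tips, $\beta=0.1$ and $\sigma^2=1$. After conversion to our units, $\int f_0\approx27$ and the ratio in (iii) is about $0.96$. That trajectory is therefore not selected by that prior.

## 4 Inference of speciation and extinction rates

Let $\lambda(t)$ and $\mu(t)$ be the speciation and extinction rates at age $t\in[0,1]$. Living species are sampled with known probability $\rho\in(0,1]$. We observe the reconstructed trees of $k$ independent lineages alive at age 1, each conditioned to have a sampled descendant. Equivalently, we observe the last unit of time in one large tree, given its $k$ lineages at age 1.

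Define
$$\Delta(t)=\int_0^t(\lambda-\mu),\qquad F(t)=1+\rho\int_0^t\lambda e^{\Delta},\qquad \omega=\frac1{F(1)},\qquad g=\frac{F'}{(1-\omega)F^2}.$$
A lineage alive at age $t$ has a sampled descendant with probability $\psi(t)=\rho e^{\Delta(t)}/F(t)$. The reconstructed trees are pure birth processes with rate $\lambda\psi=F'/F$ (Nee et al., 1994; Lambert and Stadler, 2013). Their $m$ node ages therefore have likelihood proportional to
$$\omega^k(1-\omega)^m\prod_{i=1}^m g(t_i).\tag{4}$$

Fix $\bar\mu>0$, and let $\mathcal M$ be the set of measurable functions $\mu:[0,1]\to[0,\bar\mu]$. It is compact under the norm $\|\mu\|_*=\sup_t|\int_0^t\mu|$. The congruence class $\mathcal C$ of the true pair $(\lambda_0,\mu_0)$ consists of the pairs with $\mu\in\mathcal M$ and the same $F$. These are the solutions of
$$\lambda(0)=\lambda_0(0),\qquad \lambda'/\lambda+\lambda-\mu=\lambda_0'/\lambda_0+\lambda_0-\mu_0.\tag{5}$$

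Give $\lambda=e^u$ the log prior, and give $\mu$ an independent prior $\nu$ on $\mathcal M$. Call $\nu$ *thick at* $\mu$ if
$$\epsilon\log\nu\{\tilde\mu:\|\tilde\mu-\mu\|_*\le\epsilon\}\to0\qquad(\epsilon\to0).$$
We assume that $\nu$ is thick at every $C^1$ function with values in $(0,\bar\mu)$. Appendix D verifies this for a log prior with its own gamma precision, conditioned on $\mu\le\bar\mu$.

**Theorem 2.** *Let $\lambda_0$ be positive and Lipschitz, let $\mu_0\in\mathcal M$, and let $\nu$ be as above. Assume that $\beta>0$, or that $\beta=0$ and $\lambda_0(0)\ne1$. As $k\to\infty$, the posterior obeys the large deviation principle with cost $+\infty$ off $\mathcal C$ and*
$$\Psi(\lambda,\mu)=\Big(\beta+\tfrac12\|\log\lambda\|_H^2\Big)\Big(\int\sqrt{g_0}\Big)^2\quad\text{on }\mathcal C.$$
*It concentrates on the members of $\mathcal C$ that minimize $\int(\lambda'/\lambda)^2$.*

The selected histories do not depend on $\nu$, $\varpi$ or $\sigma$. In particular, smoothing both rates in the same way does not produce a compromise between them. In the limit, only the roughness of speciation counts.

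The pulled extinction rate of Louca and Pennell (2020) is
$$\mu_p=\mu_0+\lambda_0(0)-\lambda_0-\lambda_0'/\lambda_0 .$$

**Corollary 2.** *In the setting of Theorem 2, suppose that $0\le\mu_p\le\bar\mu$ almost everywhere. Then, for every $\delta>0$,*
$$\Pi\big(\|\lambda-\lambda_0(0)\|_\infty+\|\mu-\mu_p\|_*<\delta\mid\mathbf t\big)\to1\quad\text{in probability}.$$

If speciation has increased towards the present, then $\lambda_0'\le0$ and $\mu_p\ge\mu_0$. Provided that $\bar\mu$ is large enough, the whole increase is attributed to changes in extinction. For example, if $\lambda_0(t)=2e^{-t}$, $\mu_0=1$ and $\bar\mu\ge4$, the posterior converges to $\lambda=2$ and $\mu(t)=4-2e^{-t}$.

## 5 A general large deviation principle

Let $z=(u,\mu)\in\mathcal U\times\mathcal M$, where we now allow $\mathcal M=\{0\}$. Suppose that the likelihood is proportional to $V_m(z)\prod_{i=1}^m g_z(t_i)$. The weight $V_m$ may depend on the data, and
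$$g_z=\exp\{\varphi(u)+R_z\}$$
is a probability density on $[0,1]$ with survival function $G_z$.

Let $\omega_z$ be a real parameter. The subscript 0 refers to a true point whose first coordinate is Lipschitz. Put
$$D(z)=\|G_z-G_0\|_\infty+|\omega_z-\omega_0|,\qquad \mathcal C=\{z:D(z)=0\}.$$
We use four conditions.

**(C1)** The map $z\mapsto(R_z,\omega_z)$ is continuous into $C[0,1]\times\mathbb R$, and each $R_z$ is Lipschitz. For each Lipschitz $v\in\mathcal U$ there is $C$ such that, for small $\|w\|_\infty$ and all $\mu,\tilde\mu$,
$$\|R'_{v,\mu}\|_\infty\le C,\qquad\|R'_{v+w,\mu}-R'_{v,\mu}\|_\infty\le C\|w\|_\infty,$$
$$\|R_{v+w,\tilde\mu}-R_{v,\mu}\|_\infty+|\omega_{v+w,\tilde\mu}-\omega_{v,\mu}|\le C\big(\|w\|_*+\|w\|_2^2+\|\tilde\mu-\mu\|_*\big).$$

**(C2)** There is $C$ such that $R_z\ge-C$ and $|R_z'|\le C(1+g_z)$ on $[0,1/2]$ whenever $D(z)$ is small enough. For the RI prior we also require that, for every compact $\mathcal H\subset C[0,1]\setminus\{0\}$, the set $\{z:u\in\mathcal H,\ D(z)\le\delta\}$ is compact for small $\delta$.

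**(C3)** The law of the data is contiguous to that of an independent sample from $g_0$. Under the latter law,
$$-CmD(z)^2-o_p(r)\le\log V_m(z)\le-m(\omega_z-\omega_0)^2+o_p(r).$$
The upper bound holds uniformly in $z$. The lower bound holds uniformly in some neighbourhood of each point of $\mathcal C$.

**(C4)** Every $(v,\mu)\in\mathcal C$ is a limit of points $(v_l,\mu_l)\in\mathcal C$ such that $\|v_l-v\|_H\to0$ and $\nu$ is thick at $\mu_l$.

**Theorem 3.** *Assume (C1)–(C4). Assume also that $\beta>0$, or that $\beta=0$, the log prior is used, and no point of $\mathcal C$ has first coordinate identically zero. Then the posterior obeys the large deviation principle with cost $+\infty$ off $\mathcal C$ and*
$$\Psi(v,\mu)=\big(\beta+\tfrac12\|v\|_H^2\big)A(v)^2\quad\text{on }\mathcal C,\qquad\text{where } A(v)=\int\sqrt{g_0}\,\varphi'(v).$$

*Remark 3.* The rate function satisfies
$$I(v,\mu)=\min_{\kappa>0}\Big\{\beta\kappa+\frac\kappa2\|v\|_H^2+\frac{A(v)}{4\sqrt\kappa}\Big\}.\tag{6}$$
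With $\theta=\kappa r$, the three terms are the costs of the precision, of following $v$, and of Brownian fluctuations that the data do not show. A Lipschitz truth thus drives the precision to order $m^{1/3}$. That precision then also acts along $\mathcal C$, where the likelihood cannot oppose it.

## 6 Discussion

In both models, a narrow credible band can result from learning the precision, even where the likelihood says little. Proposition 1(iii) suggests a safeguard for the bounded coalescent: smooth $g$, and give $b$ an independent prior. The posterior odds of $b\in[b_1,b_2]$ against $b>b_2$ are then at most $1+1/b_1$ times the prior odds, for every data set.

Our results are asymptotic, and $m^{1/3}$ grows slowly. They identify a mechanism for the undercoverage seen by Tang et al. (2026), but do not show how much of it this mechanism explains at 100 tips. They do not cover priors on a fixed grid, the RI construction with finitely many positivity constraints, serial sampling or genealogical uncertainty. Some condition on the truth is also necessary, since credible sets have their nominal average coverage when the truth is drawn from the prior.

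## Appendix A. Multinomial and Gaussian calculations

By contiguity, in Appendices A and B we may take the $t_i$ to be independent with density $g_0$. By (C1), $g_0$ is positive and Lipschitz, and $v$ is Lipschitz for every $(v,\mu)\in\mathcal C$. The constant $C$ may change from line to line.

We use two standard facts (Bogachev, 1998). The Cameron–Martin formula states that, for $\phi\ge0$,
$$\int\phi(u)\,\Pi_\theta(du)=e^{-\theta\|v\|_H^2/2}\int\phi(v+w)\,e^{-\theta\langle v,w\rangle_H}\,\Pi_\theta(dw).\tag{7}$$
Here $\langle v,w\rangle_H=v(0)w(0)/\sigma^2+\int v'\,dw$ has law $N(0,\|v\|_H^2/\theta)$. Fernique's theorem, applied to the Hölder norm of order $1/4$, gives
$$\Pi_\theta(\|u\|_{C^{1/4}}>s)\le Ce^{-\theta s^2/C}.\tag{8}$$

Put $L(z)=\prod_i g_z(t_i)/g_0(t_i)$. For a set $S$ of pairs $(\theta,z)$, let
$$\mathcal Z(S)=\int_S V_mL\,d\Pi,\qquad d\Pi=\varpi(\theta)\,d\theta\,\Pi_\theta(du)\,\nu(d\mu).$$
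The posterior is proportional to $\mathcal Z$.

Divide $[0,1]$ into $J\asymp r$ equal bins. Let $N_j$ be the count in bin $j$, and let $p_j$ and $q_j$ be its probabilities under $g_0$ and $g_z$. Write $E_j$ and $\operatorname{var}_j$ for the mean and variance under $g_0$ conditioned on bin $j$. Define
$$\xi_j=\frac{N_j-mp_j}{\sqrt{mp_j}},\qquad \bar L(z)=\prod_j(q_j/p_j)^{N_j}.$$

**Lemma 1.** *Let the sets $S$, symmetric matrices $M$ and vectors $y$ below be nonrandom.*

*(a) We have $\mathcal Z(S)\le e^{o_p(r)}\min\{\Pi(S),\int_S\bar L\,d\Pi\}$.*

*(b) If $\|M\|\le1$, then $\xi^{\mathrm T}M\xi=\operatorname{tr}M+o_p(r)$.*

*(c) Uniformly over $|y|\le3\sqrt J$, we have $E\exp(\xi\cdot y-|y|^2/2)\le e^{o(r)}$.*

*Proof.* Part (a) follows from (C3) and Markov's inequality, because $EL=1$ and $E(L\mid N_1,\ldots,N_J)=\bar L$.

For (b), $\sqrt m\,\xi$ is a sum of $m$ independent centred vectors. Each has squared norm at most $CJ$ and covariance $\mathrm{Id}-\sqrt p\sqrt p^{\mathrm T}$. The quadratic form therefore has mean $\operatorname{tr}M+O(1)$. Separating its diagonal and off-diagonal terms gives variance $O(J^2/m+J)$.

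For (c), put $x_j=y_j/\sqrt{mp_j}=O(r^{-1/2})$. The multinomial generating function gives
$$\log Ee^{\xi\cdot y}\le\sum_j mp_j(e^{x_j}-1-x_j)=|y|^2/2+o(r).\qquad\square$$

For the next lemma, fix a Lipschitz $v\in\mathcal U$, a compact $\mathcal K\subset(0,\infty)$, and $\epsilon\in\{1/4,1/5,\ldots\}$. Use $J_0=\lceil\epsilon r\rceil$ equal *blocks*, each consisting of $\epsilon^{-2}$ bins, so that $J=J_0/\epsilon^2$. Constants $C$ do not depend on $\epsilon$, while the symbols $o_p$ and $O_p$ refer to fixed $\epsilon$.

For $w\sim\Pi_\theta$ with $\theta=\kappa r$ and $\kappa\in\mathcal K$, put
$$h_j=\sqrt{mp_j}\,E_j\{\varphi'(v)w\},\qquad Y=m\sum_j p_j\operatorname{var}_j\{\varphi'(v)w\}.$$
Then
$$m\int g_0\varphi'(v)^2w^2=|h|^2+Y,\qquad \int Y\,d\Pi_\theta\le\frac{Cm}{\theta J}\le C\epsilon r.\tag{9}$$

**Lemma 2.** *Let $P$ be a nonrandom orthogonal projection of $\mathbb R^J$ whose kernel has dimension at most $J_0$. Put $T=\operatorname{cov}(Ph)$ and $M=(\mathrm{Id}+T)^{-1}$. For every $d\in\mathbb R^J$,*
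$$\log\int e^{\xi\cdot(Ph+d)-|Ph+d|^2/2}\,d\Pi_\theta=\Phi_\theta+\xi^{\mathrm T}Md-\tfrac12d^{\mathrm T}Md,$$
*where*
$$\sup_{\kappa\in\mathcal K}\Big|\frac{\Phi_{\kappa r}}r+\frac{A(v)}{4\sqrt\kappa}\Big|\le C\sqrt\epsilon+o_p(1).$$

*Proof.* Completing the square gives the identity, with
$$\Phi_\theta=-\tfrac12\log\det(\mathrm{Id}+T)+\tfrac12\xi^{\mathrm T}TM\xi.$$
The matrix $TM$ is Lipschitz in $\kappa\in\mathcal K$ in operator norm, uniformly in $m$, and $|\xi|^2=O_p(r)$. Applying Lemma 1(b) on a finite grid therefore gives $\xi^{\mathrm T}TM\xi=\operatorname{tr}TM+o_p(r)$, uniformly in $\kappa$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the covariance eigenvalues of $\sqrt{g_0}\,\varphi'(v)W$ in $L^2[0,1]$. They are determined by the problem
$$-y''=\gamma^{-1}g_0\varphi'(v)^2y,\qquad y(0)=\sigma^2y'(0),\qquad y'(1)=0.$$
The eigenvalue asymptotics for regular Sturm–Liouville problems (Atkinson and Mingarelli, 1987) give $\gamma_i\sim A(v)^2/(\pi i)^2$. Hence, uniformly on $\mathcal K$,
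$$\frac1r\sum_i\phi\Big(\frac{r^2\gamma_i}\kappa\Big)\to\frac{A(v)}{\pi\sqrt\kappa}\int_0^\infty\phi(x^{-2})\,dx=\begin{cases}A(v)/\sqrt\kappa,&\phi(x)=\log(1+x),\\ A(v)/(2\sqrt\kappa),&\phi(x)=x/(1+x).\end{cases}$$

The vector $h$ gives the coordinates of an orthogonal projection of $\sqrt{mg_0}\,\varphi'(v)w$, whose covariance eigenvalues are $r^2\gamma_i/\kappa$. Projection does not increase any eigenvalue, and by (9) the total decrease is at most $C\epsilon r$. Both functions $\phi$ are increasing and 1-Lipschitz, so each sum changes by at most $C\epsilon r$.

By interlacing, applying $P$ changes each sum by at most a further
$$\sum_{i\le J_0}\log(1+Cr^2/i^2)\le C\sqrt{rJ_0}.$$
Substituting the two limits into $\Phi_\theta$ completes the proof. $\square$

## Appendix B. Proof of Theorem 3

It suffices to prove the following for sets $S\subset\mathcal U\times\mathcal M$, with high probability:
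$$\mathcal Z(S)\le e^{-cr}\quad(S\text{ closed},\ c<I(S)),\qquad \mathcal Z(S)\ge e^{-cr}\quad(S\text{ open},\ c>I(S)).\tag{10}$$
Applying both bounds to the whole space then determines the normalizing constant.

### B.1 Localization

**Lemma 3.** *For every $c>0$ there are compact sets $\mathcal K\subset(0,\infty)$ and $\mathcal H\subset C[0,1]$, with $0\notin\mathcal H$ for the RI prior, that have the following property. For every $\delta>0$, with high probability, the complement of*
$$\{\theta/r\in\mathcal K,\ u\in\mathcal H,\ D(z)\le\delta\}$$
*has $\mathcal Z$-mass at most $e^{-cr}$.*

*Proof.* We may assume that $\delta$ is small. We discard finitely many sets, each of mass at most $e^{-(c+1)r}$ with high probability. By Lemma 1(a), any set of prior mass $O(e^{-(c+2)r})$ may be discarded.

*Step 1: poor fits.* Take $J=6\lceil r/6\rceil$ and put $\Gamma^2=m\sum_j(\sqrt{q_j}-\sqrt{p_j})^2$. The inequality $\log x\le2(\sqrt x-1)$ gives
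$$\log\bar L\le2|\xi|\Gamma-\Gamma^2\le2|\xi|^2-\Gamma^2/2.$$
By Lemma 1, we may discard $\{\Gamma^2>Cr\}$ for a large $C$ depending on $c$. By (C3) and Markov's inequality, we may discard $\{|\omega_z-\omega_0|>\delta/2\}$.

On the remaining set, $\sum_j|q_j-p_j|\le2\Gamma/\sqrt m\le C/r$. Monotonicity then gives $\|G_z-G_0\|_\infty\le C/r$. Thus $D(z)\le\delta$ for large $m$, and (C2) applies.

*Step 2: small precision.* On the remaining set we have $\sum_j(\sqrt{q_j/p_j}-1)^2\le C/r$. For a larger $C$, all but $J/12$ bins therefore satisfy $|q_j/p_j-1|\le C/r$. Divide $[0,1/2]$ into $J/6$ triples of consecutive bins. At least $J/12$ triples contain only such bins.

On any of these triples, (C2) shows that $R_z\ge-C$ and that $R_z$ oscillates by at most $C/r$. Let $\bar f_j$ be the Lebesgue average of $f=e^{\varphi(u)}$ over bin $j$. Since $p_{j+2}/p_j=1+O(1/r)$, the triple $(j,j+1,j+2)$ satisfies
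$$|\log(\bar f_{j+2}/\bar f_j)|\le C/r,\qquad\bar f_j\le C.\tag{11}$$

Write $\kappa=\theta/r$. For the log prior, $\log(\bar f_{j+2}/\bar f_j)$ is the increment of $u$ across the middle bin plus a function of its increments within the outer bins. The middle increment is $N\{0,1/(\theta J)\}$. The first inequality in (11) thus has $\Pi_\theta$-probability at most $\eta=C\sqrt\kappa$.

For the RI prior, (11) and $\|u\|_\infty\le s$ imply $|\bar u_{j+2}-\bar u_j|\le C\min(1,s)/r$, for any $s\in(0,\infty]$. The same argument bounds the probability of this last event by $\eta=C\sqrt\kappa\min(1,s)$.

In both cases, the events for different triples are independent under $\Pi_\theta$. If $\eta\le1$, the probability that at least $J/12$ of them occur is at most $2^{J/6}\eta^{J/12}$. We may therefore discard $\{\kappa<\kappa_0\}$ for a small $\kappa_0$.

*Step 3: the remaining tails.* If $\beta>0$, the tail of $\varpi$ lets us discard $\{\kappa>\kappa_1\}$ for a large $\kappa_1$. For the RI prior, Step 2 then lets us discard $\{\|u\|_\infty<s\}$ for a small $s$.

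If $\beta=0$, continuity of $D$ and compactness of $\mathcal M$ give $s>0$ such that $D$ is bounded away from zero on $\{\|u\|_\infty\le s\}$. That set was discarded in Step 1, so (8) lets us discard $\{\kappa>\kappa_1\}$ here too.

Finally, (8) and $\kappa\ge\kappa_0$ let us discard the complement of a large Hölder ball. Such a ball is compact in $C[0,1]$. None of these choices depends on $\delta$. $\square$

### B.2 The upper bound

**Lemma 4.** *Let $z^*=(v,\mu^*)\in\mathcal C$, let $\mathcal K\subset(0,\infty)$ be compact, and let $c<I(z^*)$. There is a neighbourhood $U$ of $z^*$ such that $\mathcal Z(\theta/r\in\mathcal K,\ z\in U)\le e^{-cr}$ with high probability.*

*Proof.* Use the blocks and bins of Lemma 2, and put $\gamma=\epsilon^2$. Let
$$U=\{(v+w,\mu):\|w\|_\infty<\delta,\ \|\mu-\mu^*\|_*<\delta\},$$
where $\delta$ will be chosen small after $\epsilon$.

*Step 1: linearization within blocks.* On $U$, write
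$$\ell=\log(g_z/g_0)=\varphi'(v)w+(R_{v,\mu}-R_{v,\mu^*})+e.$$
The middle term does not depend on $w$. By (C1) and Taylor's theorem, $\|\ell\|_\infty\le C\delta$, and on each block $B$,
$$\operatorname{osc}_B\ell\le C(\operatorname{osc}_Bw+|B|),\qquad\operatorname{osc}_Be\le C\delta(\operatorname{osc}_Bw+|B|).$$
For a bin $j$ in $B$, the quantity $x_j=\log(q_j/p_j)=\log E_j\exp(\ell)$ differs from $E_j\ell$ by at most $(\operatorname{osc}_B\ell)^2$. This is also at most $C\delta(\operatorname{osc}_Bw+|B|)$.

Put $y_j=\sqrt{mp_j}\,x_j$. Let $P$ be the orthogonal projection whose kernel is spanned by the restrictions of $(\sqrt{p_j})_j$ to the blocks. It removes any contribution to $x$ that is constant on each block. Therefore
$$Py=\tilde h+\zeta,\qquad\tilde h=Ph+d_\mu,$$
where $d_\mu$ depends on neither $w$ nor the data, and
$$|\zeta|^2\le C\delta^2m\sum_B|B|(\operatorname{osc}_Bw+|B|)^2\le C\delta^2\epsilon^{-2}\Big(r+\sum_B\Omega_B^2\Big).\tag{12}$$
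Here $\Omega_B=(\theta/|B|)^{1/2}\operatorname{osc}_Bw$. Under $\Pi_\theta$, these are independent copies of the range of a standard Brownian motion on $[0,1]$.

*Step 2: a quadratic bound.* Since $\sum_j p_je^{x_j}=1$, for small $\delta$ we have
$$\log\bar L=\xi\cdot y-m\sum_jp_j(e^{x_j}-1-x_j)\le\xi\cdot y-\tfrac12(1-\gamma)|y|^2.$$
The component of $y$ in the kernel of $P$ contributes at most $|\xi-P\xi|^2$. For the other component, use
$$\xi\cdot\zeta\le\gamma|\xi|^2+\frac{|\zeta|^2}{4\gamma},\qquad|\tilde h+\zeta|^2\ge(1-\gamma)|\tilde h|^2-\frac{|\zeta|^2}\gamma,\qquad4\xi\cdot\tilde h-|\tilde h|^2\le4|\xi|^2.$$
These inequalities give
$$\log\bar L\le(1-4\gamma)\big(\xi\cdot\tilde h-\tfrac12|\tilde h|^2\big)+\frac{|\zeta|^2}\gamma+5\gamma|\xi|^2+|\xi-P\xi|^2.\tag{13}$$
By Lemma 1(b), the last two terms sum to $6\epsilon r+o_p(r)$.

*Step 3: integration.* Apply (7) and (13). Then apply Hölder's inequality under $\Pi_\theta\otimes\nu$, with weights $2\gamma$, $2\gamma$ and $1-4\gamma$. There are three factors.

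The first is $\{\int_U e^{|\zeta|^2/(2\gamma^2)}\}^{2\gamma}$. By (12) and the Gaussian tail of $\Omega_B$, it is at most $e^{2\gamma r}$ for small $\delta$.

The second is $\{\int_U e^{-\theta\langle v,w\rangle_H/(2\gamma)}\}^{2\gamma}$. Choose $\tilde v\in C^2$ with $\|v-\tilde v\|_H\le\gamma$. For small $\delta$, integration by parts gives $|\langle\tilde v,w\rangle_H|\le\gamma$ on $U$. The normal generating function of $\langle v-\tilde v,w\rangle_H$ then bounds this factor by $e^{5\gamma\theta/4}$.

By Lemma 2, the third factor is at most $(e^{\Phi_\theta}X_\theta)^{1-4\gamma}$, where
$$X_\theta=\int\exp\big(\xi^{\mathrm T}Md_\mu-\tfrac12d_\mu^{\mathrm T}Md_\mu\big)\,\nu(d\mu).$$
Since $M^2\le M$, the integrand is at most $\exp(\xi\cdot Md_\mu-|Md_\mu|^2/2)$. On the event $|\xi|^2\le2J$, which has high probability, this is at most 1 when $|Md_\mu|>3\sqrt J$. For all other $\mu$, Lemma 1(c) applies. Fubini's theorem and Markov's inequality give
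$$\int_{r\mathcal K}X_\theta^{1-4\gamma}\,d\theta\le\int_{r\mathcal K}(1+X_\theta)\,d\theta\le e^{o_p(r)}.$$

Finally, $\varpi(\theta)=e^{-\beta\theta+o(r)}$ on $r\mathcal K$. Combining these bounds with Lemma 1(a), Lemma 2 and (6), we obtain
$$\log\mathcal Z(\theta/r\in\mathcal K,\ z\in U)\le-r\{I(z^*)-C\sqrt\epsilon\}+o_p(r).$$
Taking $\epsilon$ small completes the proof. $\square$

Now let $S$ be closed, and choose a positive $c'$ with $c<c'<I(S)$. Take $\mathcal K$ and $\mathcal H$ from Lemma 3 for $c'$. For small $\delta$, the set
$$S'=S\cap\{u\in\mathcal H,\ D\le\delta\}$$
is compact, by continuity of $D$ and (C2).

Cover $S'\cap\mathcal C$ by finitely many open neighbourhoods from Lemma 4. The rest of $S'$ is compact, so $D$ is bounded away from zero there. Lemma 3, with a smaller $\delta$, bounds its mass. This proves the first part of (10).

### B.3 The lower bound

Let $S$ be open. By (C4), it suffices to treat a point $z^*=(v,\mu^*)\in S\cap\mathcal C$ at which $\nu$ is thick, and $c>I(z^*)$.

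Let $\kappa$ attain the minimum in (6), and put $\Theta=[\kappa r,\kappa r+1]$. Choose $\eta_m\to0$ so slowly that
$$\mathcal M_m=\{\mu:\|\mu-\mu^*\|_*\le\eta_m/r\}$$
has $\nu$-mass $e^{-o(r)}$. Use Lemma 2 with $P=\mathrm{Id}$.

*Step 1: a trial distribution.* Independently of the data, draw $\theta$ from $\varpi$ conditioned on $\Theta$, and draw $\mu$ from $\nu$ conditioned on $\mathcal M_m$. Then draw $w$ from
$$\tilde\Pi_\theta(dw)=\exp\big(\xi\cdot h-\tfrac12|h|^2-\Phi_\theta\big)\,\Pi_\theta(dw),$$
and put $z=(v+w,\mu)$. In this subsection, $\mathbb E$ and stochastic orders refer to the joint law of these draws and the data.

The measure $\tilde\Pi_\theta$ is the Gaussian conditional law of $w$, given that $h$ plus standard normal noise equals $\xi$. Let $X$ be a linear functional of $w$. Its variance under $\tilde\Pi_\theta$ is the minimum over $y$ of $\operatorname{var}_{\Pi_\theta}(X-y\cdot h)+|y|^2$. Its mean is $y^*\cdot\xi$, where $y^*$ is the minimizer. Since $\xi$ is centred with $\operatorname{cov}\xi\le\mathrm{Id}$, it follows that
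$$\mathbb E(X^2\mid\theta)\le2\operatorname{var}_{\Pi_\theta}(X-y\cdot h)+2|y|^2\qquad(y\in\mathbb R^J).\tag{14}$$

*Step 2: the size of $w$.* Take $y=0$ in (14), and note that $Y$ is an integral of squared linear functionals. Together with (9), this gives
$$\theta\langle v,w\rangle_H=O_p(\sqrt r),\qquad\mathbb EY\le C\epsilon r.$$
Taking $X=h_j$ and $y$ the $j$th unit vector gives $\mathbb E|h|^2\le2J$. Hence $\|w\|_2=O_p(1/r)$ by (9).

Next take $X=\int_0^tw$ and $y_j=\sqrt{p_j/m}\,E_j\chi$, where $\chi=1_{[0,t]}/\{g_0\varphi'(v)\}$. Then $|y|^2\le C/m$, and the Cauchy–Schwarz inequality gives
$$(X-y\cdot h)^2\le\frac Ym\sum_jp_j\operatorname{var}_j\chi\le\frac{CY}{mJ}.$$
Thus $\mathbb EX^2\le C/m$ uniformly in $t$, and
$$\|w\|_*^2\le2\|w\|_2\,\Big\|\int_0^{\cdot}w\Big\|_2=O_p(r^{-5/2}).$$

Finally, the density of $\tilde\Pi_\theta$ with respect to $\Pi_\theta$ is at most $\exp(|\xi|^2/2-\Phi_\theta)=e^{O_p(r)}$. By (8), $\|w\|_{C^{1/4}}=O_p(1)$. Since $\|w\|_2=o_p(1)$, it follows that $\|w\|_\infty=o_p(1)$. In particular, $z\in S$ with high probability.

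*Step 3: the likelihood.* Write $\ell=\log(g_z/g_0)=\varphi'(v)w+e$. Step 2 and (C1) give
$$\|e\|_2=o_p(1/r),\qquad\|\ell\|_2=O_p(1/r),\qquad\|\ell\|_\infty=o_p(1).$$
Because $g_0\varphi'(v)$ is Lipschitz, integration by parts gives
$$\|G_z-G_0\|_\infty\le C\big(\|w\|_*+\|e\|_2+\|\ell\|_2^2\big).$$
With the bound on $\omega_z$ in (C1), we get $D(z)=o_p(1/r)$. Hence $\log V_m(z)\ge-o_p(r)$ by (C3).

The draw of $z$ uses the data only through the counts. Given $z$ and the counts, $\log L=\sum_i\ell(t_i)$ has mean $\sum_jN_jE_j\ell$ and variance $\sum_jN_j\operatorname{var}_j\ell$. The variance is $O_p(r)$, because $|\xi|^2=O_p(r)$ implies that $N_j\le2mp_j$ for all $j$ with high probability. Using $\int g_0\exp(\ell)=1$ and (9), we obtain
$$\begin{aligned}\log L&=\sum_j\xi_j\sqrt{mp_j}\,E_j\ell-m\int g_0\{\exp(\ell)-1-\ell\}+o_p(r)\\&=\xi\cdot h-\tfrac12|h|^2-\tfrac12Y+o_p(r).\end{aligned}$$

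*Step 4: conclusion.* Apply Markov's inequality to $Y$. With joint probability at least $1-C\sqrt\epsilon-o(1)$, we have $z\in S$ and
$$\log(V_mL)-\theta\langle v,w\rangle_H\ge\xi\cdot h-\tfrac12|h|^2-\sqrt\epsilon\,r.$$
Outside a set of data of probability $2C\sqrt\epsilon+o(1)$, this event has conditional probability at least $1/2$. For such data, (7) gives
$$\mathcal Z(S)\ge\frac12\,\nu(\mathcal M_m)\Big(\int_\Theta\varpi\Big)\inf_{\theta\in\Theta}\exp\Big(\Phi_\theta-\frac\theta2\|v\|_H^2-\sqrt\epsilon\,r\Big).$$
By Lemma 2 and (6), the logarithm of the right side is at least $-r\{I(z^*)+C\sqrt\epsilon\}-o_p(r)$. Letting $\epsilon\to0$ proves the second part of (10), and hence Theorem 3. $\square$

## Appendix C. Proofs for the bounded coalescent

*Proof of Proposition 1.* Put $R_f=\log\{(G_f^2+b)/2\}$. Then $g_f=fe^{R_f}$ and $R_f'=-fG_f$, so
$$\sum_iR_f(t_i)=mR_f(0)-m\int\hat GG_ff.$$
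Substituting into (1) and completing the square gives the formula in (i). Here $Z_f=Ee^{-Q_f}\le1$, where the expectation is over an independent sample from $g_f$.

Let $\hat U$ be the empirical distribution function of the uniform variables $G_f(t_i)$. The substitution $x=G_f(t)$ gives
$$Q_f=\int_0^1\frac{m\{\hat U(x)-x\}^2+\hat U(x)}{x^2+b}\,dx.$$
The numerator has mean at most $2x$, so $EQ_f\le\log(1+1/b)$. Jensen's inequality gives $Z_f\ge b/(1+b)$.

With probability at least $1/2$, no uniform variable lies below $1/(2m)$. The integral up to that point is then at most $1/2$. The rest of the integral has mean at most $2\log(2m)$, so it is at most $8\log(2m)$ with probability at least $3/4$. Therefore $Z_f\ge e^{-1/2}(2m)^{-8}/4$, which completes (i).

In (ii), necessity follows from (2). Conversely, (3) gives $\int_t^1f_b=\int_0^{G(t)}2(x^2+b)^{-1}dx$. Hence $b(f_b)=b$ and $G_{f_b}=G$.

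In (iii), $f_{b'}\le f_b$ implies $Q_{f_{b'}}\le Q_{f_b}$. The likelihood ratio is therefore at most $Z_{f_{b'}}/Z_{f_b}\le1+1/b$. $\square$

*Proof of Theorem 1.* We apply Theorem 3 with $\mathcal M=\{0\}$, $\omega\equiv0$ and $V_m=e^{-Q_f}/Z_f$. Condition (C4) is immediate.

By (2), $b$, $G_f$ and $R_f$ are locally Lipschitz functions of $f$, from $\|\cdot\|_*$ to the uniform norm. For Lipschitz $v$ and small $\|w\|_\infty$, Taylor's theorem and integration by parts give
$$\|e^{\varphi(v+w)}-e^{\varphi(v)}\|_*\le C(\|w\|_*+\|w\|_2^2).\tag{15}$$
Together with $R_f'=-fG_f$, this proves (C1).

If $D$ is small, then $G_f\ge G_0(1/2)/2$ on $[0,1/2]$. The bounds $R_f\ge\log(G_f^2/2)$ and $|R_f'|\le2g_f/G_f$ then give the first part of (C2).

For the second part, formula (2) extends continuously to all nonnegative $f\not\equiv0$, and $g_f$ vanishes wherever $f$ does. Thus $D$ is positive, and hence bounded away from zero, on the compact set $\{f\in\mathcal H:\min f=0\}$. For small $\delta$, the compact set $\{f\in\mathcal H:f\ge0,\ D\le\delta\}$ therefore lies in $\mathcal U$.

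Proposition 1(i) gives $p_{f_0}\le(1+1/b_0)\prod_i g_0(t_i)$, which implies contiguity. It also gives $\log V_m\le O(\log m)$ uniformly in $f$, and
$$\log V_m\ge-Q_f\ge-\Big(m\|G_f-G_0\|_\infty^2+m\|\hat G-G_0\|_\infty^2+\tfrac12\Big)\int f.$$
Since $m\|\hat G-G_0\|_\infty^2=O_p(1)$, condition (C3) holds. Theorem 3 and Proposition 1(ii) now give the large deviation principle.

The function $\Psi$ is real analytic on $(0,\infty)$. We have $f_b(1)=2g_0(1)/b$ and $|v(1)|\le C\|v\|_H$. We also have
$$A(b):=\int\frac{\sqrt{g_0}}{f_b}=A_0+A_1b,\qquad 0<A_0=\int\frac{G_0^2}{2\sqrt{g_0}}<A_1=\int\frac1{2\sqrt{g_0}}.$$
These facts show that, for both priors, $\Psi(b)\to\infty$ as $b\to0$ or $b\to\infty$. Hence $\mathcal B$ is finite and nonempty. Outside any neighbourhood of $\mathcal B$, the infimum of $\Psi$ exceeds its minimum. The large deviation upper bound gives the final assertion. $\square$

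*Proof of Corollary 1.* For (i), write
$$\Psi(b)=\beta A(b)^2+\frac{2g_0(0)^2}{\sigma^2}\Big(\frac{A_0+A_1b}{1+b}\Big)^2+\frac{A(b)^2}2\int(f_b')^2.$$
The first two terms have positive derivatives. The third is nonnegative and vanishes at $b_0$. Thus $\Psi'(b_0)>0$, and $\Psi(b)>\Psi(b_0)$ for all $b>b_0$.

For (ii), put $v_b=\log f_b$. Then
$$v_b(0)=\log\frac{2g_0(0)}{1+b},\qquad v_b'=\frac{g_0'}{g_0}+\frac{2G_0g_0}{G_0^2+b}.$$
Both quantities are nonnegative at $b_0$ and have negative derivatives in $b$, the second for almost every $t$. Hence $\|v_b\|_H>\|v_{b_0}\|_H$ for $b<b_0$. Moreover $\Psi'(b_0)<0$, because $v_{b_0}\not\equiv0$.

The assertions about credible intervals follow from Theorem 1, since $f_b(t)$ is continuous and strictly decreasing in $b$.

For (iii), put
$$y(t)=\frac{b_0}{G_0(t)^2+b_0}=\cos^2\Big(\frac{\sqrt{b_0}}2\int_t^1f_0\Big),$$
which increases to $y(1)=1$. Differentiation gives
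$$\frac{b_0\Psi'(b_0)}{2\Psi(b_0)}=\bar y-\frac{\langle f_0,f_0y\rangle_H}{2\beta+\|f_0\|_H^2},$$
where $\bar y$ is the average of $y$ under the decreasing weight $\sqrt{g_0}/f_0=\{b_0/(2f_0y)\}^{1/2}$.

The assumption $\int f_0\ge\pi/2$ gives $b_0\le1$. Since $f_0$ is increasing, it follows that $y(1/2)\le\cos^2(\pi/8)$. Chebyshev's integral inequality then gives
$$\bar y\le\int y\le\frac{1+\cos^2(\pi/8)}2<0.93.$$
On the other hand,
$$\langle f_0,f_0y\rangle_H\ge\frac a2\big[f_0^2y\big]_0^1+\frac a2\int f_0^2y'\ge\frac a2\big[f_0^2\big]_0^1=\int(f_0')^2.$$
Therefore $\Psi'(b_0)<0$. $\square$

## Appendix D. Proofs for the birth–death model

*Proof of Theorem 2.* The count $m$ is a sum of $k$ independent geometric variables with mean $(1-\omega_0)/\omega_0$. Thus $\hat\omega=k/(k+m)$ satisfies $m(\hat\omega-\omega_0)^2=O_p(1)$. By (4), the node ages are independent with density $g_0$ given $m$. It therefore suffices to apply Theorem 3 along every deterministic sequence with $m\to\infty$ and $m(\hat\omega-\omega_0)^2\le\log m$.

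Take
$$V_m=\frac{\omega^k(1-\omega)^m}{\hat\omega^k(1-\hat\omega)^m}.$$
The Pinsker and chi-squared bounds on the Bernoulli relative entropy give
$$2m(\omega-\hat\omega)^2\le-\log V_m\le\frac{(k+m)(\omega-\hat\omega)^2}{\omega(1-\omega)},$$
which proves (C3).

In this model,
$$R=\Delta-2\log F+\log\frac\rho{1-\omega},\qquad R'=\lambda-\mu-2\lambda\psi.$$
For $\lambda$ in a bounded set, $e^\Delta$ is uniformly Lipschitz in $t$. Integration by parts then shows that $\Delta$ and $F$ are Lipschitz functions of $(\lambda,\mu)$, from $\|\cdot\|_*$ to the uniform norm. Together with (15), this proves (C1).

If $\omega\ge\omega_0/2$, then $R\ge-\bar\mu+2\log(\omega_0/2)+\log\rho$, and so $\lambda\le Cg$. Since $0<\psi\le1$, we have $|R'|\le\lambda+\bar\mu$. This proves (C2).

For each $\mu\in\mathcal M$, the class $\mathcal C$ contains exactly one pair $(\lambda_\mu,\mu)$, namely
$$\lambda_\mu(t)=\frac{y_\mu(t)}{1+\int_0^ty_\mu},\qquad y_\mu(t)=\frac{F_0'(t)}\rho\exp\Big(\int_0^t\mu\Big).$$
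The map $\mu\mapsto\lambda_\mu$ is continuous, so $\mathcal C$ is compact. Approximate $\mu$ in $L^2$ by $C^1$ functions $\mu_l$ with values in $(0,\bar\mu)$. By (5), $\log\lambda_{\mu_l}\to\log\lambda_\mu$ in $\|\cdot\|_H$. This proves (C4).

If $\beta=0$, the assumption $\lambda_0(0)\neq1$ excludes $\log\lambda\equiv0$ from $\mathcal C$. Theorem 3 therefore applies.

The cost is lower semicontinuous on the compact set $\mathcal C$. It attains its minimum, and its infimum outside any neighbourhood of the minimizers is strictly larger. Since $\lambda(0)$ is constant on $\mathcal C$, the minimizers are those of $\int(\lambda'/\lambda)^2$. $\square$

*Proof of Corollary 2.* By (5), the pair $(\lambda_0(0),\mu_p)$ belongs to $\mathcal C$. It is the only member with $\int(\lambda'/\lambda)^2=0$. $\square$

*Thickness of the log prior.* Let $\mu$ be $C^1$ with values in $(0,\bar\mu)$. Restrict the gamma precision of the extinction prior to $\theta\in[\epsilon^{-1/2},\epsilon^{-1/2}+1]$. This interval has probability at least $\exp(-C\epsilon^{-1/2})$.

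Consider the symmetric convex set
$$K=\Big\{w:\ \|w\|_\infty\le\sqrt\epsilon,\quad\Big|\int_0^{j\sqrt\epsilon}\mu w\Big|\le\epsilon\ \text{ for }1\le j\le\epsilon^{-1/2}\Big\}.$$
By the Brownian small ball bound, the first constraint has probability at least $\exp\{-C/(\theta\epsilon)\}$. Each of the others has probability at least $\epsilon/C$. Šidák's inequality states that a symmetric slab and a symmetric convex set are nonnegatively correlated under a centred Gaussian measure (Bogachev, 1998). It gives
$$\Pi_\theta(K)\ge\exp\{-C\epsilon^{-1/2}\log(1/\epsilon)\}.$$
By (7) and symmetry, $\Pi_\theta(\log\mu+K)\ge e^{-C\theta}\,\Pi_\theta(K)$.

For small $\epsilon$ and $w\in K$, we have $\mu e^w\le\bar\mu$ and $\|\mu e^w-\mu\|_*\le C\epsilon$. Conditioning the prior on the bound $\bar\mu$ only increases the mass of these paths. Hence the prior is thick at $\mu$. $\square$
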